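# Average Case Convergence Rates of First Order Primal-Dual Algorithms for Isotropic TV Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

We study algorithms from the primal-dual framework of Esser, Zhang and Chan [11], applied to isotropic total variation (TV) denoising of an image that contains Gaussian noise. In the worst case the dual objective error per pixel decays like $1/k$ with fixed step sizes and like $1/k^2$ with acceleration. Let $s>0$, and suppose that the product of the fidelity parameter and the noise level exceeds a constant depending only on $s$. We prove that the expected error per pixel is then $O(k^{-2+s})$ for gradient projection, both modified PDHG methods and ADMM, and $O(k^{-4+s})$ for an accelerated variant. These bounds are uniform in the image size and the clean image. At every positive noise level the same rates hold with a constant that depends on the size.

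For large bounded images and the worst starting point, we show that the exponents 2 and 4 cannot be increased at any noise level. When the noise is also strong, the error curves of the four fixed step methods coincide asymptotically as functions of the sum of the dual step sizes.

## 1 Introduction

First order primal-dual methods are the standard way to solve the TV denoising problem

$$\min_{u\in\mathbb R^m}\ \|u\|_{TV}+\frac\lambda2\|u-f\|^2. \tag{1}$$

Esser, Zhang and Chan [11] placed the primal-dual hybrid gradient (PDHG) method of Zhu and Chan [22] in a common framework with gradient projection, ADMM and two modified methods, PDHGMu and PDHGMp. The worst case rates are now well known. They are $O(1/k)$ for fixed step sizes and $O(1/k^2)$ with acceleration [4, 7, 9].

Table 1 of [11] has two features that these bounds do not explain. First, the methods converge faster than the worst case rates, although not linearly. Second, for most runs the iteration count times the dual step size $\delta$ is nearly the same number, whichever method is used (see Section 7). This suggests that there is a single rate, which belongs to the noisy image more than to the algorithm.

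In this paper we determine that rate under the following restrictions. Let $f=h+\sigma\xi$, where $h$ is a clean image and $\xi$ is standard Gaussian noise.

- For each $s>0$, if $\lambda\sigma\ge\sigma_0(s)$, the expected dual error per pixel is $O(k^{-2+s})$ for the four fixed step methods and $O(k^{-4+s})$ for an accelerated one. The constants do not depend on $m$ or $h$. For smaller $\lambda\sigma$ we obtain the same rates with constants that depend on $m$ (Theorem 5.1).
- For bounded $h$, large images and the worst starting point, there are lower bounds of order $k^{-2-s}$ and $k^{-4-s}$ at every noise level (Theorem 5.3).
- When both sets of assumptions hold, the expected worst-start errors of the fixed step methods are asymptotically the same function of $k\delta$ (Corollary 5.4).

Thus strong noise essentially doubles both convergence exponents. We have not proved upper bounds that are uniform in $m$ for moderate $\lambda\sigma$, which includes the experiment in [11]. Unmodified PDHG is also not covered.

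The main step is an error bound for (1) that is uniform in the image size. It is known that generic semialgebraic problems are nondegenerate [10] and that nondegeneracy leads to local linear convergence [14]. Those results say nothing about the distribution of the constants, and a large image contains many nearly degenerate patches. We show that a patch has quadratic growth constant less than $\varepsilon$ with probability at most of order $\varepsilon^\gamma$, for every $\gamma<1$.

This point of view is that of smoothed analysis [19] and of the average case analysis of quadratic problems [17]. A different line of work improves worst case running times by using other algorithms, built on graph solvers [8, 13].

Several of our tools are borrowed. The proximal point form of the algorithms is from [12, 15], and the comparison with a gradient flow adapts the estimate of [16]. For the passage from growth conditions to rates see [2, 5]. Fractional moments in a strong disorder regime were used for Anderson localization in [1]. Our lower bound uses a chain of squarings of the kind familiar from error bounds for conic systems [20].

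Section 2 fixes notation, and Section 3 compares the fixed step methods with the dual gradient flow. The error bound is proved in Section 4 and the rates in Section 5. Section 6 extends the fixed size upper bounds to TV deblurring with an injective blur and to other sums of norms. Section 7 returns to the experiments of [11].

## 2 Background and Notation

We consider problems of the form

$$\min_u\ J(Au)+H(u),\qquad J(w)=\max_{p\in X}\langle p,w\rangle,$$

where $X$ is compact and convex, and $H$ is $\lambda$-strongly convex with an $L$-Lipschitz gradient. The dual problem is to minimize $G(p)=H^*(-A^Tp)$ over $X$. Let $X^*$ be its solution set and define

$$\Delta(p)=G(p)-\min_XG,\qquad u(p)=\nabla H^*(-A^Tp),\qquad \operatorname{gap}(p)=\max_{q\in X}\langle q-p,Au(p)\rangle.$$

Then $\nabla G(p)=-Au(p)$. The primal solution $u^*$ satisfies $\frac\lambda2\|u(p)-u^*\|^2\le\Delta(p)$, and $\operatorname{gap}(p)$ is the duality gap of the pair $(u(p),p)$.

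The gradient flow $p(t)=S(t)p$ of $G$ on $X$ decreases $G$ and satisfies [6]

$$\langle p'(t),p(t)-q\rangle\le\Delta(q)-\Delta(p(t))\qquad\text{for all }q\in X\text{ and a.e. }t. \tag{2}$$

Integrating (2) gives

$$\Delta(S(t)p)\le\Delta(q)+\frac{\|p-q\|^2}{2t},\qquad \|S(t)p-p\|^2\le2t\Delta(p). \tag{3}$$

For (1) we use the discretization of [11]. The image is an $M_r\times M_c$ grid of $m$ pixels, and $A=D$ is the forward difference operator with Neumann boundary conditions. A *cell* $\nu$ consists of the one or two forward edges at a pixel. Its pixels are the endpoints of those edges. With $|\cdot|$ denoting the Euclidean norm,

$$\|u\|_{TV}=\sum_\nu|D_\nu u|,\qquad X=\{p:|p_\nu|\le1\text{ for all }\nu\}.$$

We have $\|D\|^2\le8$, $\operatorname{diam}(X)^2\le4m$, and $\|D^Tp\|_\infty\le4$ on $X$.

Multiplying $u$ and $f$ by $\lambda$ reduces (1) to the case $\lambda=1$. We use this normalization for denoising, so that $\sigma$ stands for $\lambda\sigma$. Then $u(p)=f-D^Tp$. For $p^*\in X^*$ and $g=Du^*$,

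$$\Delta(p)=\frac12\|D^T(p-p^*)\|^2+\sum_\nu\big(|g_\nu|-\langle p_\nu,g_\nu\rangle\big). \tag{4}$$

If $g_\nu\ne0$, then $p^*_\nu=g_\nu/|g_\nu|$ and

$$|g_\nu|-\langle p_\nu,g_\nu\rangle\ge\tfrac12|g_\nu|\,|p_\nu-p_\nu^*|^2. \tag{5}$$

We measure the error of an algorithm and of the flow by

$$\mathcal E(k)=\mathbb E\sup_{p^0\in X}\Delta(p^k),\qquad \mathcal E_\infty(t)=\mathbb E\sup_{p\in X}\Delta(S(t)p),$$

where the expectation is over the data. Upper bounds on $\mathcal E$ apply in particular to the usual start $p^0=0$.

## 3 General Algorithm Framework

In this section $H$ may be random, but $\lambda$ and $L$ are fixed. Constants depend only on $\lambda$, $L$, the step sizes and the bound on $\|A\|$ used in the step size conditions. For denoising we always use the bound $\|D\|^2\le8$.

### 3.1 Fixed Step Methods

After the splitting variable of ADMM is eliminated, the four methods take the following form, up to a shift of the primal index.

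---

**Algorithm: Fixed Step Methods**

$$p^{k+1}=\Pi_X(p^k+\delta A\bar u^k),$$

where $p^0\in X$, $u^{-1}=u^0=u(p^0)$, and $\bar u^k$ is defined as follows.

*Gradient projection*, with $\delta\|A\|^2<2\lambda$: $\ \bar u^k=u(p^k)$.

*PDHGMu*, with $\alpha\delta\|A\|^2\le1$:
$$\bar u^k=2u^k-u^{k-1},\qquad \nabla H(u^{k+1})+A^Tp^{k+1}+\tfrac1\alpha(u^{k+1}-u^k)=0.$$

*PDHGMp*, with $\alpha\delta\|A\|^2\le1$:
$$\bar u^k=u^k,\qquad \nabla H(u^{k+1})+A^T(2p^{k+1}-p^k)+\tfrac1\alpha(u^{k+1}-u^k)=0.$$

*ADMM*, with any $\delta>0$: as PDHGMp, with $\delta A^TA$ in place of $\frac1\alpha$.

---

### 3.2 Interpretation as Inexact Proximal Point Methods on the Dual

Let $e^k=\bar u^k-u(p^{k+1})$. If $e^k$ vanished, we would have the proximal point method for $G$. The next lemma bounds all later errors by a single step.

**Lemma 3.1.** *For each fixed step method there are a constant $\Gamma\ge1$ and numbers $\omega_k\ge\frac L2\|e^k\|^2$ such that, with $R_k=\sum_{j\ge k}\omega_j$,*

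$$\Delta(p^{k+1})-\Delta(q)\le\tfrac1\delta\langle p^k-p^{k+1},p^{k+1}-q\rangle+\omega_k\qquad(q\in X), \tag{6}$$

$$\|p^{l+1}-p^l\|^2+R_l\le\Gamma\big(\tfrac1\delta\|p^{k+1}-p^k\|^2+\omega_k\big)\qquad(l>k), \tag{7}$$

$$R_0\le\Gamma\min\{\Delta(p^0),\operatorname{diam}(X)^2\}. \tag{8}$$

*Proof.* Put $r=q-p^{k+1}$. Since $H^*$ is $\frac1L$-strongly convex,

$$G(q)\ge G(p^{k+1})-\langle A\bar u^k,r\rangle+\langle e^k,A^Tr\rangle+\tfrac1{2L}\|A^Tr\|^2.$$

The last two terms add up to at least $-\frac L2\|e^k\|^2$. The projection inequality now gives (6) for any $\omega_k\ge\frac L2\|e^k\|^2$.

In all four methods $\bar u^0=u(p^0)$, so $\langle\nabla G(p^0),p^1-p^0\rangle\le-\frac1\delta\|p^1-p^0\|^2$. Evaluating $G$ at $p^0+\vartheta(p^1-p^0)$ with $\vartheta=\min\{1,\lambda/(\delta\|A\|^2)\}$ shows that $\|p^1-p^0\|^2\le C\Delta(p^0)$. For (8) it therefore suffices to prove $R_0\le C\|p^1-p^0\|^2$.

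For gradient projection take $\omega_k=\frac L2\|e^k\|^2$. Cocoercivity of $\nabla H^*$ gives

$$\|p^{k+2}-p^{k+1}\|^2\le\|p^{k+1}-p^k\|^2-\delta(2\lambda-\delta\|A\|^2)\|e^k\|^2.$$

Summing proves (7) and the bound on $R_0$.

For PDHGMu let $v^k=u^{k-1}$ and $\varsigma=-1$. For PDHGMp and ADMM let $v^k=u^k$ and $\varsigma=1$. Let $B=\delta A^TA$ for ADMM and $B=I/\alpha$ otherwise. The step $d^k=(v^{k+1}-v^k,\ p^{k+1}-p^k)$ satisfies

$$-Pd^k\in\begin{bmatrix}\nabla H(v^{k+1})+A^Tp^{k+1}\\ N_X(p^{k+1})-Av^{k+1}\end{bmatrix},\qquad P=\begin{bmatrix}B&\varsigma A^T\\ \varsigma A&I/\delta\end{bmatrix}\succeq0, \tag{9}$$

where $N_X$ is the normal cone. Define

$$\rho_k^2=\|v^{k+1}-v^k\|^2+\|A^T(p^{k+1}-p^k)\|^2.$$

We have $\bar u^k=v^{k+1}-\varsigma(v^{k+1}-v^k)$, so the first row of (9) gives $\|e^k\|\le C\rho_k$. Take $\omega_k$ to be a sufficiently large constant multiple of $\rho_k^2$.

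Monotonicity, applied to (9) at $k$ and $k+1$, yields

$$\|d^k\|_P^2-\|d^{k+1}\|_P^2\ge\|d^{k+1}-d^k\|_P^2+2\lambda\|v^{k+2}-v^{k+1}\|^2.$$

Subtracting the two first rows bounds $\|A^T(p^{k+2}-p^{k+1})\|$ by $L\|v^{k+2}-v^{k+1}\|+C\|d^{k+1}-d^k\|_P$. Hence $\|d^k\|_P$ is nonincreasing and

$$\sum_{j>k}\rho_j^2\le C\|d^k\|_P^2\le C\big(\|p^{k+1}-p^k\|^2+\rho_k^2\big).$$

Since also $\|p^{l+1}-p^l\|\le C(\|d^l\|_P+\rho_l)$, we obtain (7).

Finally, $\nabla H(v^0)+A^Tp^0=0$, so the first row of (9) gives $\lambda\|v^1-v^0\|\le2\|A^T(p^1-p^0)\|$. Thus $R_0\le C\|p^1-p^0\|^2$. □

**Lemma 3.2.** *The sequence $W_k=\Delta(p^k)+3R_k$ is nonincreasing. For $l>n\ge0$ and $q\in X$,*

$$\|p^{l+1}-p^l\|^2+R_l\le\frac{\Gamma W_n}{l-n}, \tag{10}$$

$$\Delta(p^l)\le\Delta(q)+\frac{\|p^n-q\|^2}{2(l-n)\delta}+2R_n, \tag{11}$$

$$\|p^l-S((l-n)\delta)p^n\|^2\le\delta W_n. \tag{12}$$

*Proof.* Taking $q=p^k$ in (6) gives $\frac1\delta\|p^{k+1}-p^k\|^2+\omega_k\le W_k-W_{k+1}$. Insert this in (7) and average over $n\le k<l$ to obtain (10).

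The same choice of $q$ shows that $\Delta(p^l)\le\Delta(p^{k+1})+R_n$ for $n\le k<l$. For general $q$, (6) implies

$$\Delta(p^{k+1})-\Delta(q)\le\tfrac1{2\delta}\big(\|p^k-q\|^2-\|p^{k+1}-q\|^2\big)+\omega_k. \tag{13}$$

Averaging (13) proves (11).

For (12) let $\hat p(t)=(1-\ell)p^k+\ell p^{k+1}$ at $t=(k+\ell)\delta$, $0\le\ell\le1$. By (6) and convexity,

$$\langle\hat p',\hat p-q\rangle\le\Delta(q)-\Delta(\hat p)+(1-\ell)\big(\Delta(p^k)-\Delta(p^{k+1})\big)+\omega_k.$$

Take $q=S(t-n\delta)p^n$, add (2) with $q=\hat p(t)$, and integrate over $[n\delta,l\delta]$. This bounds the left side of (12) by $\delta\Delta(p^n)+2\delta R_n$. □

### 3.3 Comparison with the Dual Gradient Flow

**Theorem 3.3.** *Suppose that $\mathcal E_\infty(t)\le\Lambda t^{-a}$ for all $t>0$, where $a>0$ and $\Lambda\ge\operatorname{diam}(X)^2$. Then each fixed step method satisfies*

$$\mathcal E(k)\le C\Lambda k^{-a},\qquad \mathbb E\sup_{p^0}\operatorname{gap}(p^k)\le C\Lambda k^{-(1+a)/2}\qquad(k\ge3).$$

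*Moreover, for $1\le n\le k/3$,*

$$\mathcal E_\infty((k+2n)\delta)-C\Lambda n^{-1-a}\le\mathcal E(k)\le\mathcal E_\infty((k-2n)\delta)+C\Lambda n^{-1-a}. \tag{14}$$

*Here $C$ may also depend on $a$.*

*Proof.* Let $q=S((k-2n)\delta)p^n$. By (12), $\|p^{k-n}-q\|^2\le\delta W_n$. Apply (11) between the indices $k-n$ and $k$, and then (10), to get

$$W_k\le\Delta(q)+\frac{W_n}{2n}+5R_{k-n}\le\Delta(q)+\frac{6\Gamma W_n}n.$$

Thus $\overline W(k)=\mathbb E\sup_{p^0}W_k$ satisfies

$$\overline W(k)\le\mathcal E_\infty((k-2n)\delta)+\frac{6\Gamma}{n}\overline W(n). \tag{15}$$

By (8) and (13), $\overline W(1)\le C\Lambda$. For large $n$ we have $6\Gamma/n\le3^{-a}/2$. Induction with $k=3n$, together with the monotonicity of $\overline W$, gives $\overline W(k)\le C\Lambda k^{-a}$. This proves the first bound, and (15) then gives the right half of (14).

For the left half, start the algorithm at $p^0=S(n\delta)p$, where $p\in X$ is arbitrary. By (8), $W_0\le4\Gamma\Delta(p^0)$. By (3) with $q=p^k$, and by (12),

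$$\Delta\big(S((k+2n)\delta)p\big)\le\Delta(p^k)+\frac{2\Gamma}n\Delta(S(n\delta)p).$$

Take the supremum over $p$ and then the expectation.

Finally, the projection inequality gives

$$\operatorname{gap}(p^{l+1})\le\operatorname{diam}(X)\big(\tfrac1\delta\|p^{l+1}-p^l\|+\|A\|\|e^l\|\big).$$

The bound on the gap follows from (10) with $n=\lfloor l/2\rfloor$ and Jensen's inequality. □

The primal step size and the linear solve in ADMM enter (14) only through the lower order term.

## 4 An Error Bound for Noisy Images

We now specialize to TV denoising. In this section constants depend only on the exponent $\gamma$.

### 4.1 Local Problems

Let $Q$ be a set of $M$ cells and let $V$ be the set of their pixels. Let $D_Q$ be the corresponding difference operator on $\mathbb R^V$ and $X_Q$ the corresponding product of balls. Define

$$Y_Q=\operatorname{range}D_Q^T,\qquad K_Q=D_Q^TX_Q,\qquad u_Q(y)=y-\Pi_{K_Q}(y).$$

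Then $u_Q(y)$ solves the denoising problem on $Q$ with data $y$. Let $\Delta_Q$ and $X_Q^*$ be the dual error and the dual solution set of that problem. Its *growth constant* $\kappa_Q(y)$ is the largest $\kappa\in[0,1]$ such that

$$\Delta_Q(p)\ge\kappa\operatorname{dist}(p,X_Q^*)^2\qquad\text{for all }p\in X_Q.$$

This is a semialgebraic function of $y$, and it is unchanged when an element of $\ker D_Q$ is added to $y$. We set $\kappa_\emptyset=1$.

We will use three elementary facts.

1. We have $\dim Y_Q\le2M$, and every $r\in Y_Q$ equals $D_Q^Tq$ for some $q$ with $\|q\|\le3M\|r\|$. To see this, route $r$ along a spanning forest.
2. We have $\operatorname{vol}K_Q\ge1$. Indeed, $K_Q$ contains the image of a unit cube of flows on that forest, and the Gram determinant of the forest edges is a positive integer.
3. The quadratic form $\|D_Qu\|^2$ has determinant at least $8^{-2M}$ on every subspace of $Y_Q$. This follows by interlacing, because the nonzero eigenvalues of $D_Q^TD_Q$ are at most 8 and their product is a positive integer.

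On $Y_Q$ we use the measure

$$\mu_Q(dy)=\exp\big(-\|D_Qu_Q(y)\|^2\big)\,dy.$$

### 4.2 Small Gradients

Let $g_{\min}(y)$ be the minimum of 1 and the nonzero values of $|D_\nu u_Q(y)|$, $\nu\in Q$.

**Lemma 4.1.** *For $0\le\gamma<1$, $\ \int g_{\min}^{-\gamma}\,d\mu_Q\le C^M$.*

*Proof.* It suffices to bound $\int_{Y_Q}\varphi(u_Q(y))\,dy$ for $\varphi(u)=e^{-\|D_Qu\|^2}$ and for

$$\varphi(u)=e^{-\|D_Qu\|^2}\,|\langle\ell,u\rangle|^{-\gamma}\,\mathbf 1_{\langle\ell,u\rangle\ne0},$$

where $\ell$ is a row of $D_Q$. These functions are lower semicontinuous.

We approximate the Euclidean norm by random polyhedral norms. For each cell choose $n$ independent uniform unit vectors $\theta_{\nu,i}$ of the dimension of that cell, and put

$$a_{\nu,i}=D_\nu^T\theta_{\nu,i},\qquad T_n(u)=\sum_{\nu\in Q}\frac{c_\nu}n\sum_{i=1}^n|\langle a_{\nu,i},u\rangle|.$$

Here $c_\nu=\pi/2$ for a cell with two edges and $c_\nu=1$ otherwise. Almost surely $T_n\to\sum_\nu|D_\nu\cdot|$ locally uniformly, so the proximal maps $u_n$ of $T_n$ converge pointwise to $u_Q$. By Fatou's lemma it is enough to bound $\mathbb E\int\varphi(u_n(y))\,dy$ uniformly in $n$.

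The hyperplanes $a_{\nu,i}^\perp$ partition $Y_Q$ into relatively open cones $F$. On $F$ the subdifferential of $T_n$ is a fixed translate of the zonotope

$$\sum_{a_{\nu,i}\perp F}\tfrac{c_\nu}n[-a_{\nu,i},a_{\nu,i}],$$

which spans $F^\perp$. The set $u_n^{-1}(F)$ is the sum of $F$ and this translate. The volume of a zonotope is the sum of the volumes of the parallelepipeds spanned by its bases [18]. Therefore

$$\int\varphi(u_n(y))\,dy\le\sum_S\Big(\frac\pi n\Big)^{|S|}\|{\wedge}S\|\int_{S^\perp}\varphi. \tag{16}$$

The sum is over linearly independent subfamilies $S$ of the $a_{\nu,i}$. Here $\wedge S$ is their exterior product, and $S^\perp$ is taken in $Y_Q$.

Such a family contains $r_\nu\le2$ vectors from cell $\nu$. There are at most $3^M$ patterns $(r_\nu)$, and each has at most $n^{|S|}$ families. It remains to prove that $\mathbb E\big[\|{\wedge}S\|\int_{S^\perp}\varphi\big]\le C^M$ for one random family with a given pattern.

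We have $\|{\wedge}S\|\le C^M$, and fact 3 gives $\int_{S^\perp}e^{-\|D_Qu\|^2}du\le C^M$. This settles the first choice of $\varphi$.

For the second, the projection of $\ell$ onto $S^\perp$ has length $\beta=\|\ell\wedge S\|/\|{\wedge}S\|$. If $\beta=0$, the integral vanishes. Otherwise $\langle\ell,u\rangle$ has variance at least $\beta^2/16$ under the normalized Gaussian weight, so the integral is at most $C^M\beta^{-\gamma}$. We must therefore bound

$$\mathbb E\big[\|\ell\wedge S\|^{-\gamma}\,\mathbf 1_{\ell\wedge S\ne0}\big].$$

Each coordinate of $\ell\wedge S$ is a multilinear form with integer coefficients in the $|S|$ random unit vectors. If all coordinates vanish identically, there is nothing to prove. Otherwise choose one that does not. For a uniform unit vector $\theta$ and any coordinate $b_j$ of a vector $b$,

$$\mathbb E|\langle b,\theta\rangle|^{-\gamma}\le C|b|^{-\gamma}\le C|b_j|^{-\gamma}.$$

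Integrate the unit vectors one at a time, each time keeping a coefficient that is not identically zero. After $|S|\le2M$ steps the remaining coefficient is a nonzero integer. The expectation is thus at most $C^{2M}$. □

### 4.3 Distribution of the Growth Constant

The growth constant can be small because a gradient is small, or because a flat region is close to breaking apart. The next two lemmas reduce each case to the other.

For $y\in Y_Q$ let $g=D_Qu_Q(y)$, let $Z=\{\nu\in Q:g_\nu=0\}$, and let

$$z=\Pi_{K_Q}(y)-\sum_{\nu\in Q\setminus Z}D_\nu^T\frac{g_\nu}{|g_\nu|}\ \in K_Z. \tag{17}$$

**Lemma 4.2.** *We have $\kappa_Q(y)\ge\frac1{20}\,g_{\min}(y)\,\kappa_Z(z)$.*

*Proof.* A point of $X_Q$ is optimal exactly when it equals $g_\nu/|g_\nu|$ off $Z$ and $D_Z^Tp_Z=z$. For $p\in X_Q$, let $a$ be the squared distance to these values off $Z$. By (4) and (5), $a\le2\Delta_Q(p)/g_{\min}$ and

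$$\tfrac12\|D_Z^Tp_Z-z\|^2\le2\Delta_Q(p)+8a.$$

Hence $\operatorname{dist}(p,X_Q^*)^2\le a+(2\Delta_Q(p)+8a)/\kappa_Z(z)$, which gives the claim. □

**Lemma 4.3.** *Let $Z$ have $M$ cells. Let $z=(1-\eta)z'$, where $0<\eta<1$ and $z'$ is on the boundary of $K_Z$ in $Y_Z$. Let $w\in Y_Z$ be a unit outer normal at $z'$. Then*

$$\kappa_Z(z)\ge\frac c{M^3}\,\eta\,\max\{\eta,\ \kappa_Z(z'+w)\}.$$

*Proof.* Take $p\in X_Z$ and put $r=\|D_Z^Tp-z\|$. Let $p'$ be the point nearest to $p$ in $\{q\in X_Z:D_Z^Tq=z'\}$, which is the dual solution set for the data $z'+w$. Set $p^\circ=(1-\eta)p'$. Then $D_Z^Tp^\circ=z$, and each cell of $p^\circ$ has norm at most $1-\eta$.

By fact 1 there is $q$ with $D_Z^T(p+q)=z$ and $\|q\|\le3Mr$. For $t=\min\{1,3Mr/\eta\}$, the point $(1-t)(p+q)+tp^\circ$ belongs to $X_Z$ and is mapped to $z$. The distance $d$ from $p$ to the solution set for $z$ therefore satisfies

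$$d\le3Mr+\min\{1,3Mr/\eta\}\,\|p-p^\circ\|. \tag{18}$$

The bound $\|p-p^\circ\|\le2\sqrt M$ gives $d\le CM^{3/2}r/\eta$.

Now suppose $\kappa'=\kappa_Z(z'+w)>0$. All points of $K_Z$ have norm at most $\sqrt{8M}$, so

$$\kappa'\|p-p'\|^2\le\tfrac12\|D_Z^Tp-z'\|^2+\langle w,z'-D_Z^Tp\rangle\le CM(r+\eta).$$

Hence $\|p-p^\circ\|\le C\sqrt{M(r+\eta)/\kappa'}$. Treating $r\le\eta$ and $r>\eta$ separately in (18), we find $d\le CM^{3/2}r/\sqrt{\eta\kappa'}$. Since $\Delta_Z(p)=r^2/2$, the two bounds on $d$ prove the lemma. □

**Proposition 4.4.** *For every $\gamma\in[0,1)$ there is $C$ such that, for every set $Q$ of $M$ cells and every $\varepsilon>0$,*

$$\mu_Q\{\kappa_Q<\varepsilon\}\le C^M\varepsilon^\gamma. \tag{19}$$

*Proof.* Lemma 4.1 gives (19) for $\gamma=0$. We show that if (19) holds for $\gamma$ and all $Q$, then it holds for $\gamma'=(1+\gamma)/2$. Iterating proves the proposition.

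Let $Z$ be a nonempty set of at most $M$ cells,$$z=(1-\eta)z'\in K_Z,\qquad \beta=M^3\varepsilon/c,$$

with $z'$, $\eta$, $w$ and $c$ as in Lemma 4.3. If $\kappa_Z(z)<\varepsilon$, that lemma gives $\eta<\sqrt\beta$ and $\kappa_Z(z'+w)<\beta/\eta$. The normal $w=w(z')$ is unique almost everywhere on the boundary.

For $0<t\le1$ we have $\kappa_Z(z'+tw)\le\kappa_Z(z'+w)$, because the solution set is the same and the error (4) increases with $t$. Projection onto $K_Z$ does not increase area. By the coarea formula, for every $x>0$,

$$\begin{aligned}\operatorname{area}\{z':\kappa_Z(z'+w)<x\}&\le\operatorname{vol}\{y:0<\operatorname{dist}(y,K_Z)\le1,\ \kappa_Z(y)<x\}\\&\le e^8\mu_Z\{\kappa_Z<x\}\le C^Mx^\gamma.\end{aligned}$$

The Jacobian of $(z',\eta)\mapsto z$ is at most $\sqrt{8M}$. With fact 2 we obtain

$$\frac{\operatorname{vol}\{z\in K_Z:\kappa_Z(z)<\varepsilon\}}{\operatorname{vol}K_Z}\le C^M\int_0^{\sqrt\beta}\Big(\frac\beta\eta\Big)^\gamma d\eta\le C^M\varepsilon^{\gamma'}, \tag{20}$$

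where $C$ is enlarged as needed.

Now consider the points $y\in Y_Q$ whose flat set is a given $Z$, and regard $Y_Z$ as a subspace of $Y_Q$. For these points $u_Q(y)$ solves the denoising problem restricted to $Y_Z^\perp$, so it is determined by the component of $y$ in $Y_Z^\perp$. With that component fixed, $y$ ranges over a full translate of $K_Z$, parametrized by the point $z$ in (17). By Fubini's theorem, Lemma 4.2 and (20), summed over $Z$,

$$\mu_Q\{\kappa_Q<\varepsilon\}\le C^M\int(20\varepsilon/g_{\min})^{\gamma'}\,d\mu_Q.$$

Lemma 4.1 completes the proof. □

### 4.4 The Whole Image

**Theorem 4.5.** *For every $\gamma\in(0,1)$ there is $\sigma_0$ with the following property. Let $f=h+\sigma\xi$, with $h$ and the image size arbitrary. There are nonnegative random variables $N(\varepsilon)$, $0<\varepsilon\le1$, such that*

$$\operatorname{dist}(p,X^*)^2\le\frac{20}\varepsilon\Delta(p)+N(\varepsilon)\qquad\text{for all }p\in X. \tag{21}$$

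*If $\sigma\ge\sigma_0$, then $\mathbb EN(\varepsilon)\le4m\varepsilon^\gamma$. For every $\sigma>0$, $\mathbb EN(\varepsilon)\le C(\gamma,\sigma,m)\,\varepsilon^\gamma$.*

*Proof.* Call a cell *soft* if $|D_\nu u^*|<1$ and *hard* otherwise. Call two cells adjacent if they share a pixel. The connected components of the soft cells will be called *clusters*. Different clusters have disjoint pixel sets.

For a cluster $Q$ with pixel set $V$, put $y_Q=u^*|_V+D_Q^Tp_Q^*$. Then $u_Q(y_Q)=u^*|_V$. The set $X^*$ is the product of single points on the hard cells and of the local solution sets $X_Q^*$ for the data $y_Q$. By (4), (5) and $\|D\|^2\le8$,

$$\sum_{\nu\text{ hard}}|p_\nu-p_\nu^*|^2\le2\Delta(p),\qquad\sum_Q\Delta_Q(p_Q)\le16\Delta(p). \tag{22}$$

Hence (21) holds when $N(\varepsilon)$ is four times the number of cells that lie in clusters with $\kappa_Q(y_Q)<\varepsilon$.

Fix a connected set $Q$ of $M$ cells, so that $M+1\le|V|\le2M+1$. We estimate the probability that $Q$ is a cluster with $\kappa_Q(y_Q)<\varepsilon$, conditionally on the values of $f$ outside $V$.

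Let $\chi$ be the Huber function, equal to $|g|$ for $|g|\ge1$ and to $(1+|g|^2)/2$ otherwise. For $v\in\mathbb R^V$ define

$$\Phi(v)=\min_{u|_V=v}\ \sum_{\nu\notin Q,\ \nu\text{ meets }V}\chi(D_\nu u)+\sum_{\nu\text{ misses }V}|D_\nu u|+\frac12\sum_{i\notin V}(u_i-f_i)^2. \tag{23}$$

This function does not depend on $f|_V$. It is convex, and $\Phi-4\|\cdot\|^2$ is an infimum of concave functions. Thus $\nabla\Phi$ is 8-Lipschitz.

If $Q$ is a cluster, the cells in the first sum of (23) are hard. Replacing their norms by $\chi$ then leaves the optimality conditions at $u^*$ unchanged. It follows that

$$f|_V=\Psi(y_Q),\qquad\text{where }\ \Psi(y)=y+\nabla\Phi(u_Q(y)).$$

The map $\Psi$ is 9-Lipschitz. Our event implies that $f|_V\in\Psi(\mathcal B)$, where

$$\mathcal B=\{y\in\mathbb R^V:\kappa_Q(y)<\varepsilon,\ |D_\nu u_Q(y)|<1\text{ for all }\nu\in Q\}.$$

Let $\phi$ be the Gaussian density of $f|_V$. By the area formula, the conditional probability is at most $9^{|V|}\int_{\mathcal B}\phi(\Psi(y))\,dy$.

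The set $\mathcal B$ is invariant under adding constants, and $u_Q$ commutes with adding constants. By convexity of $\Phi$, the mean of $\Psi(y)$ therefore increases at least as fast as the mean of $y$ in this direction. Integrating in this direction first bounds the probability by

$$9^{|V|}\sigma^{1-|V|}\operatorname{vol}(\mathcal B\cap Y_Q)\le9^{|V|}\sigma^{1-|V|}e^M\mu_Q\{\kappa_Q<\varepsilon\}\le C^M\sigma^{1-|V|}\varepsilon^\gamma.$$

Summing over the finitely many sets $Q$ proves the assertion for general $\sigma$.

Each cell has at most six neighbors, so it belongs to at most $(6e)^M$ connected sets of size $M$. For $\sigma\ge1$ we get

$$\mathbb EN(\varepsilon)\le4m\varepsilon^\gamma\sum_{M\ge1}(6eC/\sigma)^M.$$

We may thus take $\sigma_0=\max\{1,12eC\}$. □

## 5 Convergence Rates for TV Denoising

### 5.1 An Accelerated Variant

Besides the fixed step methods we consider the scheme of [3, 21], applied to the dual problem.

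---

**Algorithm: Accelerated PDHGMu**

Let $x^0=p^0\in X$, $\theta_k=\frac a{k+a}$ and $\delta_k=\frac1{8\theta_k}$. Iterate

$$p^{k+1}=\Pi_X\Big(p^k+\delta_kD\,u\big((1-\theta_k)x^k+\theta_kp^k\big)\Big),$$
$$x^{k+1}=(1-\theta_k)x^k+\theta_kp^{k+1}.$$

---

In terms of $u^k=u(x^k)$, this is PDHGMu with linearly growing dual steps and extrapolation weight $(k-1)/(k+a)$. We fix $a\ge1300$, a constant that has not been optimized, and write

$$\mathcal E_{\rm acc}(k)=\mathbb E\sup_{p^0\in X}\Delta(x^k).$$

Let $\ell$ be the linearization of $G$ at $(1-\theta_k)x^k+\theta_kp^k$. Then

$$G(x^{k+1})\le(1-\theta_k)\ell(x^k)+\theta_k\ell(p^{k+1})+4\theta_k^2\|p^{k+1}-p^k\|^2.$$

The point $p^{k+1}$ minimizes $\ell+4\theta_k\|\cdot-p^k\|^2$ over $X$, and $\ell\le G$. Hence, for all $q\in X$,

$$\Delta(x^{k+1})\le(1-\theta_k)\Delta(x^k)+\theta_k\Delta(q)+4\theta_k^2\big(\|p^k-q\|^2-\|p^{k+1}-q\|^2\big). \tag{24}$$

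### 5.2 Upper Bounds

**Theorem 5.1.** *For every $s\in(0,1)$ there is $\sigma_0(s)$ such that the following holds. If $\sigma\ge\sigma_0(s)$, then for every image size, every clean image $h$, each fixed step method and all $k\ge3$,*

$$\mathcal E(k)\le Cmk^{-2+s},\qquad\mathbb E\sup_{p^0}\operatorname{gap}(p^k)\le Cmk^{-3/2+s},\qquad\mathcal E_{\rm acc}(k)\le Cmk^{-4+s}.$$

*The constant $C$ depends only on $s$ and the step size parameters. For arbitrary $\sigma>0$ the same bounds hold with $C$ depending also on $\sigma$ and $m$.*

*Proof.* Apply Theorem 4.5 with $\gamma=1-s/2$. For $t\ge80$, (3) and (21) with $\varepsilon=80/t$ give

$$\mathcal E_\infty(2t)\le\tfrac18\mathcal E_\infty(t)+Cmt^{-1-\gamma}.$$

Also $\mathcal E_\infty(t)\le2m/t$ for all $t>0$. By induction,

$$\mathcal E_\infty(t)\le Cmt^{-2+s/2}\qquad(t>0). \tag{25}$$

Theorem 3.3 now proves the first two bounds.

For the accelerated method put

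$$\Delta_k=\Delta(x^k),\qquad d_k=\operatorname{dist}(p^k,X^*)^2,\qquad v_k=\|p^k-x^k\|^2,$$

and let $U_k=2\Delta_k+4\theta_k^2(d_k+v_k)$. Add the two instances of (24) with $q=\Pi_{X^*}(p^k)$ and $q=x^k$. Since $v_{k+1}=(1-\theta_k)^2\|p^{k+1}-x^k\|^2$, we get

$$U_{k+1}+\theta_k\Delta_k+4\theta_k^3v_{k+1}\le U_k.$$

Two consecutive steps therefore give

$$U_{k+1}\le U_{k-1}-\theta_k(\Delta_k+4\theta_k^2v_k).$$

Now use $d_k\le2v_k+2\operatorname{dist}(x^k,X^*)^2$ and (21) with $\varepsilon=\theta_k^2$ to find

$$U_k\le162(\Delta_k+4\theta_k^2v_k)+8\theta_k^2N(\theta_k^2).$$

As $U_{k+1}\le U_k$, it follows that

$$\Big(1+\frac{\theta_k}{162}\Big)U_{k+1}\le U_{k-1}+\theta_k^3N(\theta_k^2).$$

The last term does not depend on $p^0$, and its expectation is $O(mk^{-3-2\gamma})$. The contraction accumulated between indices $j$ and $k$ is $O((j/k)^{a/324})$, where $a/324>4$. Finally, $U_1\le Cm$ by (24), because $\theta_0=1$. Hence $\mathbb E\sup_{p^0}U_k\le Cmk^{-2-2\gamma}$. □

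### 5.3 Lower Bounds

The lower bounds use only one property of the algorithms. If $x$ denotes the dual output after $k$ steps, then

$$\|x-p^0\|^2\le\tau\Delta(p^0) \tag{26}$$

for a suitable $\tau$.

For the fixed step methods, summing (13) with $q=p^0$ and using (8) gives $\tau=Ck$. For the accelerated method, (24) with $q=x^k$ gives $4\|x^{k+1}-x^k\|^2\le\Delta(p^0)$ by induction, so $\tau=k^2/4$. For the flow at time $t$, (3) gives $\tau=2t$.

Noise is necessary for Theorem 5.1. To see this, let $f=0$ and take

$$v_{i,j}=\cos\frac{\pi r(i-\frac12)}{M_r},\qquad\omega=4\sin^2\frac{\pi r}{2M_r},\qquad p^0=\frac{Dv}{\sqrt\omega}\in X,$$

where $1\le r<M_r$. Then $DD^Tp^0=\omega p^0$ and $\|p^0\|^2=m/2$. If $\tau\omega\le\frac12$, (26) gives $\|x-p^0\|\le\frac12\|p^0\|$, and so $\Delta(x)\ge\omega m/16$. On large images we can take $\omega$ comparable to $1/\tau$. The rates $m/k$ and $m/k^2$ are thus attained.

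For noisy images we need a patch on which convergence is slow. Index cells by their base pixel $(i,j)$, with the first component along $i$. For $n\ge2$ let

$$Q_n=\{(i,0):1\le i\le n+1\}\cup\{(i,1):1\le i\le n\}.$$

For small $b>0$ put $b_i=b^{2^{i-1}}$, so that $b_1=b$ and $b_i=b_{i-1}^2$. Let

$$\varepsilon=b_n^2/b^2=b^{2^n-2}.$$

**Lemma 5.2.** *Let $Q=Q_n$. There are positive constants $c_1,C_1,C_2$, depending only on $n$, such that for all sufficiently small $b$ there is a compact set $\mathcal P\subset X_Q$ with the following properties.*

*(a) The volume of $D_Q^T\mathcal P$ in $Y_Q$ is at least $c_1\varepsilon$.*

*(b) If $p\in\mathcal P$, $p'\in X_Q$ and $\|D_Q^T(p'-p)\|\le b_n$, then $\|p'-p\|\le C_1b$.*

*(c) For each $p\in\mathcal P$ there is $p'\in X_Q$ with $\|p'-p\|\ge3C_1b$ and $\|D_Q^T(p'-p)\|\le C_2b_n$.*

*Proof.* The edges of $Q$ enclose a row of $n$ squares. Hence $\ker D_Q^T$ consists of the circulations $\Sigma\psi$, $\psi\in\mathbb R^n$, given by

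$$(\Sigma\psi)_{(i,0)}=(\psi_i,\ \psi_{i-1}-\psi_i),\qquad(\Sigma\psi)_{(i,1)}=(-\psi_i,0),$$

with $\psi_0=\psi_{n+1}=0$. Let $\mathcal P$ consist of the points $p$ such that

- $p_{(i,0)}=(-1+x_i,y_i)$ with $b_i\le x_i\le2b_i$ and $|y_i|\le b_{i-1}$, for $2\le i\le n$;
- $p_{(n+1,0)}=(x,\sqrt{1-x^2}-y)$ with $|x|\le\frac12$ and $0\le y\le b_n$;
- $|p_\nu|\le\frac12$ on the remaining cells.

For small $b$ we have $\mathcal P\subset X_Q$.

(a) The volume of $\mathcal P$ is a constant times $b_n\prod_{i=2}^nb_ib_{i-1}$. If $p$ and $p+\Sigma\psi$ both lie in $\mathcal P$, then $|\psi_i|\le3b_i$ for all $i$. Each fiber of $D_Q^T$ therefore meets $\mathcal P$ in volume at most $C\prod_{i=1}^nb_i$. The image has volume at least $c_1\prod_{i=2}^nb_i=c_1\varepsilon$.

(b) By fact 1, $p'=p+\Sigma\psi+q$ with $\|q\|\le Cb_n$. Thus every cell of $p+\Sigma\psi$ has norm at most $1+Cb_n$. The cell $(n+1,0)$ gives $\psi_n\le Cb_n$. For $2\le i\le n$, the cell $(i,0)$ gives

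$$(x_i+\psi_i)^2+(y_i+\psi_{i-1}-\psi_i)^2\le2(x_i+\psi_i)+Cb_n. \tag{27}$$

If $\psi_i\le Cb_i$, then (27) implies $|\psi_i|\le C'b_i$ and $|\psi_{i-1}|\le C'b_{i-1}$. Descending induction yields $\|\psi\|\le Cb$.

(c) Put $\psi_i=\Lambda_ib_i$, where $\Lambda_1=3C_1$ and $\Lambda_i=(\Lambda_{i-1}+1)^2$. For small $b$, (27) holds without its last term. So $p+\Sigma\psi$ is feasible in every cell except possibly $(n+1,0)$. Resetting that cell to its value in $p$ gives the required $p'$. □

**Theorem 5.3.** *Let $n\ge2$ and $s_n=2/(2^n-2)$. Suppose that $\sigma>0$, $\|h\|_\infty\le h_0$ and $M_r,M_c\ge n+4$. Then for each fixed step method and all sufficiently large $k$ and $t$,*

$$\mathcal E(k)\ge cmk^{-2-s_n},\qquad\mathcal E_{\rm acc}(k)\ge cmk^{-4-2s_n},\qquad\mathcal E_\infty(t)\ge cmt^{-2-s_n}.$$

*The constant $c>0$ and the thresholds depend only on $n$, $\sigma$, $h_0$ and the step size parameters.*

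*Proof.* Place $cm$ translates of $Q_n$ with disjoint pixel sets in the interior of the image. Call a translate $Q$, with pixel set $V$, *slow* if $Q$ is a cluster, $u^*$ is constant on $V$, and $D_Q^Tp_Q^*\in D_Q^T\mathcal P$.

We first show that each translate is slow with probability at least $c\varepsilon$. Condition on $f$ outside $V$. With probability at least $c$, we have $f\ge10$ at every outside pixel that shares a cell with $V$. Suppose this holds, and suppose that

$$f|_V=\beta\mathbf 1+z+\nabla\Phi(\beta\mathbf 1),\qquad\beta\in[0,1],\quad z\in D_Q^T\mathcal P, \tag{28}$$

with $\Phi$ as in (23).

The solution of the problem modified by $\chi$ then equals $\beta$ on $V$. It differs from $f$ by at most 4, so it is at least 6 on the neighboring pixels. Every cell outside $Q$ that meets $V$ also contains such a pixel, and so has gradient larger than 1. This solution therefore also solves (1), and $Q$ is slow.

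By convexity of $\Phi$, the mean of (28) increases with slope at least 1 in $\beta$. The vectors (28) thus fill a set of volume at least $c_1\varepsilon$ inside $[-5,5]^V$. The Gaussian density is bounded below there, which proves the claim. If $\mathcal N$ is the number of slow translates, then $\mathbb E\mathcal N\ge cm\varepsilon$.

Choose $p^*\in X^*$ whose restriction to each slow translate lies in $\mathcal P$. Form $p^0$ by replacing these restrictions with the points from Lemma 5.2(c). Since $Du^*=0$ there, (4) gives

$$\Delta(p^0)\le\tfrac12C_2^2\,\mathcal Nb_n^2.$$

Now choose $b$ so that $\varepsilon=C_1^2/(C_2^2\tau)$. By (26), the output $x$ is within $C_1b$ of $p^0$ on at least half of the slow translates. On these it is at least $2C_1b$ away from $p^*$. Lemma 5.2(b) then gives $\Delta_Q(x_Q)>b_n^2/2$. By (22), $\Delta(x)\ge\mathcal Nb_n^2/64$, and hence

$$\mathbb E\sup_{p^0}\Delta(x)\ge cm\varepsilon b_n^2=cm\varepsilon^{2+s_n}.$$

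Substituting the three values of $\tau$ proves the theorem. □

### 5.4 A Common Error Curve

The upper and lower exponents differ by less than one. This is enough to make the error term in (14) negligible.

**Corollary 5.4.** *Suppose that $\sigma\ge\sigma_0(\frac14)$, $\|h\|_\infty\le h_0$ and $M_r,M_c\ge8$. For each fixed step method and all sufficiently large $k$,*

$$(1-\eta_k)\,\mathcal E_\infty\big((1+\eta_k)k\delta\big)\le\mathcal E(k)\le(1+\eta_k)\,\mathcal E_\infty\big((1-\eta_k)k\delta\big),$$

*where $\eta_k=3k^{-1/10}$. The threshold depends only on $\sigma$, $h_0$ and the step sizes.*

*Proof.* Use (14) with $n=\lceil k^{9/10}\rceil$ and with the exponent $15/8$ supplied by (25). The error term is $O(mk^{-5/2})$. By Theorem 5.3 with $s_4=1/7$, both values of $\mathcal E_\infty$ in (14) are at least $cmk^{-15/7}$. The claim follows because $\mathcal E_\infty$ is nonincreasing. □

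## 6 Extension to TV Deblurring and Other Sums of Norms

For a problem of fixed size, the grid structure is not needed.

**Theorem 6.1.** *Let $J(Au)=\sum_\nu|A_\nu u|$ be a finite sum of Euclidean norms. Let $H(u)=H_0(u)-\langle\zeta,u\rangle$, where $H_0$ is strongly convex with Lipschitz gradient and $\zeta$ is a nondegenerate Gaussian vector. For each fixed step method and each $s\in(0,1)$ there is a constant $C$, depending on the problem, such that*

$$\mathcal E(k)\le Ck^{-2+s},\qquad\mathbb E\sup_{p^0}\operatorname{gap}(p^k)\le Ck^{-3/2+s}\qquad(k\ge3).$$

*Proof.* Treat the nonzero blocks $A_\nu$ as cells. In Sections 4.1 to 4.3 the grid was used only to make the constants have the form $C^M$. In Lemma 4.1, take $c_\nu$ to be the reciprocal of the mean absolute value of one coordinate of a uniform unit vector. An independent family contains at most $\operatorname{rank}A_\nu$ vectors from each block, and the final induction ends at one of finitely many nonzero coefficients. Thus (19) holds with a constant that depends on $A$. The same argument allows the weight $\exp(-\beta\|Au\|^2)$ for any $\beta>0$.

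Let $Q$ be the set of all blocks and put $y=u^*+A^Tp^*$. Then $u_Q(y)=u^*$ and

$$\zeta=\Psi(y):=\nabla H_0(u_Q(y))+y-u_Q(y).$$

The map $\Psi$ is Lipschitz, and $\|\Psi(y)\|\ge\lambda\|y\|-C$ because $K_Q$ is bounded. Use the area formula, integrate over $\ker A$, and note that $\|y\|\ge\|u_Q(y)\|$. For every $\gamma<1$ this gives

$$\mathbb P\{\kappa_Q(y)<\varepsilon\}\le C\int_{\{\kappa_Q<\varepsilon\}}e^{-c\|y\|^2}dy\le C\varepsilon^\gamma.$$

Strong convexity of $H^*$ gives $\Delta\ge\min\{1,1/L\}\,\Delta_Q$, where $\Delta_Q$ is the error for the data $y$. The two errors vanish on the same set. After rescaling $\varepsilon$, (21) therefore holds with $\mathbb EN(\varepsilon)\le C\varepsilon^\gamma$. The first part of the proof of Theorem 5.1 now applies. □

TV deblurring with an injective blur $K$ and Gaussian noise in $f$ is the case $H_0(u)=\frac\lambda2\|Ku\|^2$, $\zeta=\lambda K^Tf$.

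## 7 Comparison with Numerical Experiments

We report no new experiments. Table 1 lists the stable fixed step runs in Table 1 of [11] at relative duality gap $10^{-6}$, in the units of that paper. We have added the last column.

| Algorithm | $\alpha$ | $\delta$ | Iterations $k$ | $k\delta$ |
|---|---|---|---|---|
| Gradient projection | | .0132 | 15860 | 209 |
| ADMM | | .025 | 7951 | 199 |
| PDHGMu | 5 | .025 | 8041 | 201 |
| PDHG | 5 | .025 | 8209 | 205 |
| PDHG | 5 | .1 | 2121 | 212 |
| ADMM | | .125 | 1804 | 226 |
| PDHGMu | 1 | .125 | 1768 | 221 |
| PDHG | 1 | .125 | 1732 | 217 |
| PDHG | 1 | .5 | 430 | 215 |
| ADMM | | .624 | 569 | 355 |
| PDHGMu | .2 | .624 | 627 | 391 |
| PDHG | .2 | .624 | 899 | 561 |
| PDHG | .2 | 2.5 | 742 | 1855 |

*Table 1: Iteration counts from [11] and the corresponding flow times*

In the first nine rows the iteration counts vary by a factor of about 37, while $k\delta$ stays between 198 and 226. This is the behavior that Theorem 3.3 and Corollary 5.4 describe. The exceptions are the runs with the largest dual steps, which end after relatively few iterations.

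In [11], gradient projection needs 750 iterations for tolerance $10^{-4}$. Together with the first row, this gives a decay exponent of 1.51 for the duality gap, close to the exponent $3/2$ in Theorem 5.1. We have not proved that $3/2$ is sharp, so this agreement could be accidental.

The experiment also differs from our theorems in two ways. It uses the single start $p^0=0$, whereas our lower bounds and Corollary 5.4 concern the worst start. It has $\lambda\sigma\approx1$, whereas our bounds that are uniform in $m$ need $\lambda\sigma$ to be large. In the upper bounds, strong noise is used only in the final sum over clusters in Theorem 4.5. Controlling large clusters at moderate noise remains open.
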